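# Polynomial-Time Polylogarithmic Approximation for Multidimensional Cut Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider cut problems in graphs whose edges carry $d$ nonnegative cost functions, where the goal is to minimize the $p$-norm of the $d$ costs of the cut. For directed $s$–$t$ cut and for undirected multicut, we give randomized polynomial-time $O(\log^{10}N)$-approximation algorithms, where $N$ is the total number of vertices, edges and cost functions. The guarantee holds for every $p\in[1,\infty]$, and $d$ is part of the input. For $p=\infty$, the first problem is min-max $s$–$t$ cut, for which the standard polynomial-time guarantee is $d$. Our rounding conditions a linear relaxation on up to $O(\log N/\log\log N)$ vertices. We show that polynomially many such conditionings suffice, and that a randomized local search finds them.

**Keywords and phrases** multidimensional graph problems, minimum cut, multicut, robust optimization, Sherali–Adams relaxations

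## 1 Introduction

In the minimum $s$–$t$ cut problem, we are given a directed graph with arc costs and look for a cheapest set of arcs that meets every path from $s$ to $t$. Suppose now that $d$ parties have their own views of what each arc costs, or that the costs depend on which of $d$ scenarios occurs. A cut then has a vector of $d$ costs, and we want a cut for which the $p$-norm of this vector is small.

Bilò, Caragiannis, Fanelli, Flammini and Monaco [4] proposed a systematic study of such questions for large $d$, under the name *minimum multidimensional resource selection*. They considered matroid bases, paths, Steiner trees and arborescences. Adding up the cost functions loses a factor of $d^{1-1/p}$, and the basic question is for which classical problems this loss can be made polylogarithmic in polynomial time. The analysis in [4] compares two solutions by splitting them into pieces that can be exchanged one at a time. Cuts have no evident pieces of this kind. Indeed, min-max $s$–$t$ cut is strongly NP-hard already for a constant number of cost functions [1].

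We answer the question positively for two cut problems. Let $N=n+m+d$, where the graph has $n$ vertices and $m$ edges. All costs are nonnegative.

- **Minimum multidimensional cut (MMC).** The feasible solutions are the $s$–$t$ cuts of a directed graph. We give a randomized polynomial-time $O(\log^{10}N)$-approximation algorithm for every $p\in[1,\infty]$.
- **Minimum multidimensional multicut (MMM).** The feasible solutions are the edge sets of an undirected graph that separate given pairs of vertices. This includes undirected $s$–$t$ cut and multiway cut. We obtain the same guarantee, again in randomized polynomial time.

Both results hold for every monotone symmetric norm that can be evaluated in polynomial time. For $p=\infty$, a polylogarithmic loss is unavoidable under a standard assumption. Kasperski and Zieliński [9] proved that, for every $\eta>0$, min-max $s$–$t$ cut has no $\log^{1-\eta}d$-approximation unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$. They asked whether the ratio $d$ is the best possible. We have not optimized the exponent $10$, and the exponent of our running time is a large absolute constant.

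The proof has two parts. The first is a recursive rounding procedure. It writes a fractional cut, up to a small error, as a maximum of fractional cuts that are each conditioned on the side of one *landmark* vertex. It replaces these by averages of recursively rounded cuts and then applies a random threshold. An arc pays only for the landmark that attains the maximum at one of its endpoints. As a result, the expected cost grows by a factor of only $1+O(1/\log N)$ per level.

The recursion has $\Theta(\log N/\log\log N)$ levels, so a relaxation that allows all sequences of landmarks has quasi-polynomial size. The second part finds a polynomial-size tree of landmarks that suffices. The difficulty is a circularity: the right landmarks depend on the fractional solution, and the fractional solution changes when landmarks are added to the relaxation. We give each tree a potential that is *affine in the fractional solution*, and show that a tree which does not suit a solution has a local change that lowers this potential. By the minimax theorem, either the tree suits some fractional solution, or one random change lowers the expected potential for all solutions at once. In the second case it does so for the unknown optimal cut, which bounds the expected number of changes.

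**Related work.** Aissi, Bazgan and Vanderpooten [2] survey min-max optimization, including the generic $d$-approximation. We know of no earlier polynomial-time polylogarithmic approximation for MMC or MMM on general graphs. Such guarantees are known for matroid bases [4, 7] and for connectivity augmentation and $k$-edge-connected spanning subgraphs [17].

For paths, Li, Xu and Zhang [11] and Makarychev, Ovsiankin and Tani [12] obtained polylogarithmic ratios in quasi-polynomial time, and Carlson, Makarychev and Mosenzon [5] proved nearly matching hardness. It is also shown in [12] that the guarantee claimed in [4] for a Dijkstra-like algorithm fails. We use only the model of [4]. Rohwedder [15] discusses the gap between polynomial and quasi-polynomial time for several related problems and narrows it for submodular orienteering; see also [18].

Several of our tools come from earlier work. Our relaxation is a fragment of the Sherali–Adams hierarchy [16]. Conditional budget constraints, with moments controlled level by level, appear in [8, 11, 12]. Exponential shifts and Lemma 1 come from low-diameter decompositions [13, 14]. The alternation of maxima and minima is analogous to Lasry–Lions regularization [10], and our potential resembles a facility location objective. Guessing the rounded profile of the optimal cost vector follows Chakrabarty and Swamy [6].

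**Roadmap.** Section 2 collects some elementary facts. Section 3 defines the relaxation and the property on which the rounding relies. Section 4 gives the rounding, and Section 5 shows how to obtain the property in polynomial time. Sections 6 and 7 treat cuts and multicuts.

## 2 Mathematical Background

We write $[k]=\{1,\dots,k\}$, and $\log$ denotes the base-2 logarithm. The first lemma says that exponential shifts leave few near-ties.

**Lemma 1.** *Let $t_1,\dots,t_r$ be reals and let $\tau_1,\dots,\tau_r$ be independent exponential variables of mean $\zeta$. Let $H$ be the number of indices $i$ for which $t_i+\tau_i$ is within $\eta$ of the maximum. For every integer $k\ge1$,*
$$\Pr[H>k]\le(1-e^{-\eta/\zeta})^k\qquad\text{and}\qquad \mathbb E[H^k]\le k!\,e^{k\eta/\zeta}.$$

**Proof.** For the first bound, assume $k<r$. Condition on the set $I$ of indices of the $k$ largest values and on all the other values, the largest of which is $x$. The values indexed by $I$ are then independent, each distributed as $\max\{x,t_i\}$ plus a fresh exponential variable. If $H>k$, all $k$ fresh variables are at most $\eta$.

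Thus $H$ is stochastically dominated by a geometric variable $H'$ with success probability $e^{-\eta/\zeta}$. The second bound follows from $\mathbb E[H'(H'+1)\cdots(H'+k-1)]=k!\,e^{k\eta/\zeta}$. ∎

We measure costs with a truncated exponential. For $\lambda>0$ and an integer $\Lambda\ge1$, let
$$\psi(x)=\sum_{k=1}^{\Lambda}\frac{(\lambda x)^k}{k!}.$$

**Lemma 2.**

*(a) If $0\le x\le x'$ and $x'>0$, then $\psi(x)\le (x/x')\,\psi(x')$.*

*(b) For nonnegative $x_1,\dots,x_r$,*
$$\psi\Big(\sum_i x_i\Big)\le\sum_{I\subseteq[r],\ 1\le|I|\le\Lambda}\ \prod_{i\in I}\psi(x_i)\le\prod_i\big(1+\psi(x_i)\big)-1.$$

*(c) Every nonnegative random variable $Z$ satisfies $\Pr[Z\ge2\Lambda/\lambda]\le2^{-\Lambda}\,\mathbb E\,\psi(Z)$.*

**Proof.** Part (a) holds because $\psi$ is convex and $\psi(0)=0$. In (b), every monomial on the left involves at most $\Lambda$ variables and appears in the middle with the same coefficient. Part (c) is Markov's inequality, since $\psi(2\Lambda/\lambda)\ge(2\Lambda)^\Lambda/\Lambda!\ge2^\Lambda$. ∎

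Let $\mathrm{Top}_j(v)$ be the sum of the $j$ largest entries of $v\in\mathbb R_+^d$. We use Ky Fan's dominance principle (see [3]).

**Proposition 3.** *If $v,v'\in\mathbb R^d_+$ and $\mathrm{Top}_j(v)\le\mathrm{Top}_j(v')$ for all $j\in[d]$, then $\|v\|\le\|v'\|$ for every monotone symmetric norm.*

We also use Hoeffding's inequality: a sum of $k$ independent $\{0,1\}$-variables deviates from its mean by more than $x$ with probability at most $2e^{-2x^2/k}$.

Continuous random variables enter our algorithms only through polynomially many comparisons. Polynomial precision therefore changes the outcome with negligible probability, and we ignore this issue.

## 3 Problem Statement and the Contender Property

An instance consists of a graph $G=(V,E)$, cost functions $c_1,\dots,c_d:E\to\mathbb Q_{\ge0}$, and a monotone symmetric norm that can be evaluated in polynomial time. Evaluation within a constant factor suffices, so every $p$-norm is allowed. In MMC, $G$ is directed, and $S\subseteq E$ is feasible if $G-S$ has no path from $s$ to $t$. In MMM, $G$ is undirected, and $S$ is feasible if each given pair $(s_k,t_k)$ is disconnected in $G-S$. The objective is to minimize $\|(c_1(S),\dots,c_d(S))\|$.

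In the *budgeted version* of either problem, we are promised a feasible solution with $c_i(S)\le1$ for all $i$. An $\alpha$-approximation for this version is a randomized polynomial-time algorithm that, under the promise, returns with probability at least $1/2$ a feasible solution with $c_i(S)\le\alpha$ for all $i$.

**Lemma 4.** *An $O(\log^{10}N)$-approximation for the budgeted version of MMC or MMM yields a randomized polynomial-time $O(\log^{10}N)$-approximation for the problem itself.*

**Proof.** Let $S^*$ be optimal, with cost vector $v^*$. The case $v^*=0$ is solved by deleting all edges of zero cost, so assume $v^*\neq0$.

Guess $\theta_0$ with $\|v^*\|_\infty\le\theta_0<2\|v^*\|_\infty$. One of the numbers $2^kc_i(e)$ with $0\le k\le\lceil\log m\rceil$ works. Let $r=\lceil\log 2d\rceil$ and $\theta_k=2^{-k}\theta_0$. For $0\le k<r$, let $N_k=|\{i:v_i^*>\theta_k/2\}|\ge1$, and guess the power of two $n_k\in[N_k,2N_k)$. The sequence $(n_k)$ is nondecreasing, so there are at most $4^r=O(d^2)$ possibilities.

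Replace each edge $e$ by $d$ internally disjoint paths between its endpoints, directed like $e$. The $i$th path consists of edges $(e,i,0),\dots,(e,i,r)$. For an edge set $S'$ of the new graph, let $x_{ik}=\sum_{e:(e,i,k)\in S'}c_i(e)$. Impose the budgets
$$x_{ik}\le\theta_k\quad(i\in[d],\ 0\le k\le r),\qquad\sum_i x_{ik}\le n_k\theta_k\quad(0\le k<r),$$
scaled to have right-hand side $1$. Let $k(i)$ be the largest $k\le r$ with $v_i^*\le\theta_k$. The set $\{(e,i,k(i)):e\in S^*,\,i\in[d]\}$ is feasible and meets all budgets.

Suppose $S'$ is feasible and meets the budgets within a factor $\alpha$. Let $S$ consist of the edges $e$ for which $S'$ meets all $d$ paths. Then $S$ is feasible, and its cost vector satisfies $v_i\le\sum_kx_{ik}$. Hence
$$\mathrm{Top}_j(v)\le\alpha\sum_{k<r}\theta_k\min\{j,n_k\}+\alpha j\theta_r.$$
We have $j\theta_r\le\theta_0/2\le\mathrm{Top}_j(v^*)$, and
$$\mathrm{Top}_j(v^*)=\int_0^\infty\min\{j,|\{i:v_i^*>x\}|\}\,dx\ge\sum_{k<r}\frac{\theta_k}{4}\min\{j,N_k\}.$$
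So $\mathrm{Top}_j(v)\le9\alpha\,\mathrm{Top}_j(v^*)$ for all $j$, and Proposition 3 gives $\|v\|\le9\alpha\|v^*\|$. The new instances have size $N^{O(1)}$. We try all guesses and keep the best feasible solution. Repetition amplifies the success probability. ∎

From here to the end of Section 6, $G$ is directed. A *labeling* is a vector $X\in\{0,1\}^V$. It *cuts* an arc if the tail has label $0$ and the head has label $1$, and $\mathrm{cut}(X)$ is the set of these arcs. The labeling is *affordable* if $c_i(\mathrm{cut}(X))\le1$ for all $i$.

To treat both problems together, we allow a polynomial-size system $\mathcal C$ of linear constraints on the one- and two-vertex marginals of a random labeling, possibly with auxiliary variables. **We assume that some distribution $y^*$ on affordable labelings satisfies $\mathcal C$.**

By adding loops of zero cost, we may assume that every vertex lies on an arc, that $m$ is a power of two, and that $N$ exceeds any fixed constant. Set
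$$\Lambda=\lceil2\log N\rceil,\qquad A=256\Lambda,\qquad\varepsilon=\frac1A,\qquad K=1000A^4,\qquad\lambda=\frac1{128A^9}.$$
For each level $j\ge0$, set
$$\beta_j=2A^{-j-3},\qquad M_j=A^4\beta_j,\qquad T_j=\frac{M_{j+2}}4=\frac{A^2\beta_j}4,\qquad L_j=\frac{128A^4}{\beta_j},\qquad\kappa_j=j\bmod2.$$
Here $\beta_j$ is the precision at level $j$, $M_j$ bounds the probability of the events used at that level, $T_j$ separates long arcs from short ones, and $L_j$ is a sampling rate. Note that $M_1=2$ and $\lambda L_jM_j=\varepsilon$.

Let $h$ be the least integer with $M_h\le N^{-3}$. Then $h=O(\log N/\log\log N)$, and $A^{O(h)}=N^{O(1)}$.

**Conditioning trees.** A *conditioning tree* $\mathcal T$ is a rooted tree of depth at most $h$ with the following data. We use "node" for the tree and "vertex" for the graph.

- Each node $\nu$ has a *size* $q_\nu$, which is a power of two, and a set of *slots* $S_\nu=[q_\nu]\times\{\text{tail},\text{head}\}$. We write $Q_\nu=2q_\nu$. The root has size $m$.
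- Each child $\mu$ of $\nu$ has a *landmark* $b_\mu\in V$ and an injective *list* $\pi_\mu:[q_\mu]\to S_\nu$. We write $z\in\mu$ if the slot $z$ is in this list.
- Each slot $z\in S_\nu$ has a *leader* $\mathrm{lead}(z)$, which is a child of $\nu$ or the symbol $\bot$.
- The weights $p_\mu=q_\mu/(KQ_\nu)$ of the children of $\nu$ sum to at most $1/2$.

Slots hold arcs. The two slots $(k,\cdot)$ of the root hold the $k$th arc of $G$. The two slots $(k,\cdot)$ of any other node $\mu$ hold the arc held by $\pi_\mu(k)$. The *vertex* of a slot is the tail or the head of its arc, as its second coordinate indicates. Let $E_\nu$ and $V_\nu$ be the sets of arcs and vertices of the slots of $\nu$.

The children of $\nu$ have at most $KQ_\nu$ slots in total, so every conditioning tree has $N^{O(1)}$ slots. Also $Q_\nu\le2^{h+1}m$. For large $N$, it follows that $\log Q_\nu+3\le\Lambda$, that $h\le\Lambda$, and that each node has at most $N^2$ children.

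Each node has an *event* $\omega_\nu$. The event of the root always holds. For a child $\mu$ of a node $\nu$ of depth $j$, let $\omega_\mu=\omega_\nu\wedge(X_{b_\mu}=\kappa_j)$.

**The relaxation.** Let $B_\nu$ be the set of landmarks on the path from the root to $\nu$. A point $y$ of the polytope $P(\mathcal T)$ consists of a probability distribution on the labelings of $B_\nu\cup\{w,w'\}$ for every node $\nu$ and all $w,w'\in V$. Any two of these distributions must agree on their common vertices. We write $y(\cdot)$ for the probability of an event in any distribution that determines it, and $y(\omega,e)$ for the probability that $\omega$ holds and $e$ is cut. We further require that $y$ satisfy $\mathcal C$ and
$$\sum_{e\in E}c_i(e)\,y(\omega_\nu,e)\le y(\omega_\nu)\qquad\text{for all nodes }\nu\text{ and all }i\in[d].\tag{1}$$
This linear system has polynomial size. The marginals of $y^*$ lie in $P(\mathcal T)$ for every $\mathcal T$.

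Fix $y\in P(\mathcal T)$. A node $\nu$ of depth $j$ is *light* if $y(\omega_\nu)\le M_j$. For a vertex $w$ and a child $\mu$ of any node $\nu$ of depth $j$, define
$$\mathrm{dist}(w,\mu)=y(\omega_\nu,X_w=\kappa_j,X_{b_\mu}\ne\kappa_j)+\varepsilon\,y(\omega_\mu,X_w\ne\kappa_j)+\beta_j\log\frac{Q_\nu}{q_\mu}.\tag{2}$$
The first two terms measure, asymmetrically, how often $w$ disagrees with the landmark. The last term favors children with long lists. For a slot $z\in S_\nu$ with vertex $w$, let
$$\mathrm{dist}(z,\mu)=\mathrm{dist}(w,\mu),\qquad\mathrm{dist}(z,\bot)=\beta_j(\log Q_\nu+2),\qquad\Delta(z,\mu)=\mathrm{dist}(z,\mu)-\mathrm{dist}(z,\mathrm{lead}(z)).$$

**Definition 5.** The pair $(\mathcal T,y)$ has the *contender property* if, for every light node $\nu$ of depth $j<h$ and every slot $z\in S_\nu$:

1. $\mathrm{dist}(z,\mathrm{lead}(z))<\beta_j(\log Q_\nu+1)$, so that in particular $\mathrm{lead}(z)\neq\bot$;
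2. every child $\mu$ of $\nu$ with $\Delta(z,\mu)\le\beta_j/8$ has $z\in\mu$.

In words, every slot has a nearby leader, and every child that can compete with this leader lists the slot.

## 4 Rounding with the Contender Property

Fix a pair $(\mathcal T,y)$ with the contender property. Consider a light node $\nu$ of depth $j$ with $y(\omega_\nu)>0$. We abbreviate $\omega=\omega_\nu$, $Q=Q_\nu$, $\kappa=\kappa_j$, $\beta=\beta_j$ and $L=L_j$. For a vertex $w$ and a child $\mu$, let
$$f(w)=y(\omega,X_w=\kappa),\qquad f_\mu(w)=y(\omega_\mu,X_w=\kappa).$$
Expanding (2) gives the identity behind the algorithm:
$$(1+\varepsilon)f_\mu(w)-\varepsilon\,y(\omega_\mu)-\beta\log\frac Q{q_\mu}=f(w)-\mathrm{dist}(w,\mu).\tag{3}$$
For $w\in V_\nu$, the maximum of the left side over all children is therefore close to $f(w)$.

For an arc $e$, let $v_e$ be its head if $\kappa=1$ and its tail if $\kappa=0$, and let $u_e$ be the other endpoint. Thus $e$ is cut exactly when $X_{v_e}=\kappa$ and $X_{u_e}\ne\kappa$. The two endpoints exchange roles at the next level.

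We say that $e$ is *tracked* at $\nu$ if $e\in E_\nu$ and $f(v_e)\le M_{j+1}/2$. A tracked arc is *long* if $y(\omega,e)>T_j$, and *short* otherwise. The root is light, and every arc is tracked there.

Algorithm 1 returns a labeling $X$ and a set $F$ of arcs. We will bound the cost of $F$ and show that it almost always contains the tracked arcs that $X$ cuts.

**Algorithm 1** $\mathrm{Round}(\nu)$

1. Draw $\theta$ uniformly from $[0,y(\omega))$.
2. If $j=h$, give label $\kappa$ to exactly the vertices $w$ with $\theta<f(w)$, and return $(X,\emptyset)$.
3. For each light child $\mu$, make $\lfloor L\,y(\omega_\mu)\rfloor$ independent calls to $\mathrm{Round}(\mu)$. Call their outputs the *samples of* $\mu$.
4. For each child $\mu$ and vertex $w$: if $\mu$ is light and $w\in V_\mu$, let $\hat f_\mu(w)$ be $1/L$ times the number of samples of $\mu$ that give $w$ the label $\kappa$. Otherwise let $\hat f_\mu(w)=f_\mu(w)$.
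5. For each child $\mu$, draw an independent exponential variable $\tau_\mu$ of mean $\beta/A$. Set
$$\mathrm{score}_\mu(w)=(1+\varepsilon)\hat f_\mu(w)-\varepsilon\,y(\omega_\mu)-\beta\log\frac Q{q_\mu}+\tau_\mu,\qquad\Phi(w)=\max_\mu\mathrm{score}_\mu(w).$$
6. For each long arc, let $g_e=L\,y(\omega,e)$. For each short arc, let $\mathrm{win}(e)$ be a child attaining $\Phi(v_e)$, and let $g_e$ be the number of samples of $\mathrm{win}(e)$ whose arc set contains $e$.
7. If some $\tau_\mu>\beta/32$ or some $|\hat f_\mu(w)-f_\mu(w)|>\beta/64$, *abort*: return the all-zero labeling and $\emptyset$.
8. Give label $\kappa$ to exactly the vertices $w$ with $\theta<\Phi(w)$. Let $F$ be the set of tracked arcs $e$ with $\Phi(u_e)\le\theta<\Phi(u_e)+(1+\varepsilon)g_e/L$. Return $(X,F)$.

Each call makes at most $L_jM_{j+1}=128A^7$ calls per child. A call at the root therefore visits each node at most $(128A^7)^h=N^{O(1)}$ times and takes polynomial time.

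The contender property enters through the following lemma.

**Lemma 6.** *Suppose that $j<h$ and that the call does not abort. Then $|\Phi(w)-f(w)|\le\beta(\Lambda-1)$ for all $w\in V_\nu$. Moreover, for every short arc $e$, the child $\mathrm{win}(e)$ is light and $e$ is tracked at it.*

**Proof.** By (3) and line 7, for every $\mu$ and $w$,
$$-\beta/32\le\mathrm{score}_\mu(w)-\big(f(w)-\mathrm{dist}(w,\mu)\big)\le\beta/16.\tag{4}$$
Distances are nonnegative, and a slot with vertex $w$ has a leader at distance less than $\beta(\log Q+1)$. This gives the first claim.

Let $e$ be short, let $\mu=\mathrm{win}(e)$, and let $z$ be a slot of $\nu$ with arc $e$ and vertex $v_e$. Comparing $\mu$ with $\mathrm{lead}(z)$ in (4) gives $\Delta(z,\mu)\le3\beta/32$. Hence $z\in\mu$, and so $e\in E_\mu$. It also follows that $\mathrm{dist}(z,\mu)\le\beta\Lambda$, so (2) yields
$$y(\omega_\mu,X_{v_e}\ne\kappa)\le\beta\Lambda/\varepsilon\le T_j.$$
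Consequently $y(\omega_\mu)\le f(v_e)+T_j\le M_{j+1}$, and $\mu$ is light. Finally,
$$y(\omega_\mu,X_{u_e}=\kappa_{j+1})\le y(\omega,e)+y(\omega_\mu,X_{v_e}\ne\kappa)\le2T_j=M_{j+2}/2,$$
so $e$ is tracked at $\mu$. ∎

We can now prove the main lemma on the rounding. Let $\Gamma_j=e^{5\varepsilon(h-j)}$, and note that $1\le\Gamma_j\le3/2$.

**Lemma 7.** *For every light node $\nu$ of depth $j$ with $y(\omega)>0$, the output $(X,F)$ of $\mathrm{Round}(\nu)$ satisfies the following.*

*(i) For every $w\in V_\nu$ and $b\in\{0,1\}$, we have $\big|y(\omega)\Pr[X_w=b]-y(\omega,X_w=b)\big|\le\beta_j\Lambda$.*

*(ii) For every tracked arc $e$, we have $y(\omega)\Pr[e\in\mathrm{cut}(X)\setminus F]\le\Gamma_jM_h$.*

*(iii) For every $i\in[d]$ and $U\subseteq E$,*
$$y(\omega)\,\mathbb E\,\psi\big(c_i(F\cap U)\big)\le\Gamma_j\lambda\sum_{e\in U}c_i(e)\,y(\omega,e).$$

**Proof.** We use downward induction on $j$. For $j=h$, the marginals are exact, $y(\omega)\le M_h$, and $F=\emptyset$. So let $j<h$.

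*Part (i).* Let $\mu$ be a light child and $w\in V_\mu$. By induction,
$$|\mathbb E\hat f_\mu(w)-f_\mu(w)|\le\beta_{j+1}\Lambda+1/L\le\beta/128.$$
This also holds if $\mu$ has no samples, since then $f_\mu(w)<1/L$. There are at most $LM_{j+1}$ samples of $\mu$. By Hoeffding's inequality, $\hat f_\mu(w)$ deviates from its mean by more than $\beta/128$ with probability at most
$$2\exp\Big(-\frac{2L\beta^2}{128^2M_{j+1}}\Big)=2e^{-4\Lambda}.$$
Also $\Pr[\tau_\mu>\beta/32]=e^{-8\Lambda}$. The call therefore aborts with probability at most $3N^3e^{-4\Lambda}\le A^{-4}$.

Fix samples and shifts for which the call does not abort. Then $y(\omega)\Pr_\theta[X_w=\kappa]$ is the point of $[0,y(\omega)]$ nearest to $\Phi(w)$. For $w\in V_\nu$, it is within $\beta(\Lambda-1)$ of $f(w)$ by Lemma 6. Aborting adds an error of at most $M_jA^{-4}=\beta$. This proves (i) for $b=\kappa$, and the other case follows by complementation.

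*Decoupling.* The winners depend on the samples, and we remove this dependence before proving the other two parts. Index the samples by $\xi$. Write $(X^\xi,F^\xi)$ for a sample and $\mu(\xi)$ for its child.

For a short arc $e$, let $\mathrm{Near}(e)$ be the set of children whose score at $v_e$ is within $\varepsilon\beta/A$ of $\Phi(v_e)$. The shifts are independent of the samples, so Lemma 1 gives
$$\mathbb E\,|\mathrm{Near}(e)|^k\le k!\,e^{k\varepsilon}.\tag{5}$$
Given a set $I$ of at most $\Lambda$ sample indices, replace these samples by independent copies, and let $\mathrm{Near}^I(e)$ be the resulting sets. Each score changes by at most $2\Lambda/L$, and $4\Lambda/L\le\varepsilon\beta/A$. Hence
$$\mathrm{win}(e)\in\mathrm{Near}^I(e).\tag{6}$$
The family $(\mathrm{Near}^I(e))_e$ has the same distribution as $(\mathrm{Near}(e))_e$, and it is independent of the original samples indexed by $I$.

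*Part (ii).* If $e\in\mathrm{cut}(X)$, then the call did not abort and $\Phi(u_e)\le\theta<\Phi(v_e)$. For a long arc, Lemma 6 gives
$$\Phi(v_e)-\Phi(u_e)\le y(\omega,e)+2\beta\Lambda\le(1+\varepsilon)\,y(\omega,e),$$
so $e\in F$.

Now let $e$ be short. Say that $\xi$ *misses* $e$ if $e$ is tracked at $\mu(\xi)$ and $e\in\mathrm{cut}(X^\xi)\setminus F^\xi$. Let $r_e$ be the number of samples of $\mu=\mathrm{win}(e)$ that miss $e$. If the call does not abort, Lemma 6 shows that $\mu$ is light, both endpoints of $e$ lie in $V_\mu$, and $e$ is tracked at $\mu$. Therefore
$$\Phi(v_e)-\Phi(u_e)\le\mathrm{score}_\mu(v_e)-\mathrm{score}_\mu(u_e)\le(1+\varepsilon)(g_e+r_e)/L.$$
It follows that $y(\omega)\Pr[e\in\mathrm{cut}(X)\setminus F]\le(1+\varepsilon)\,\mathbb E[r_e]/L$. Using (6) with $I=\{\xi\}$, the induction hypothesis and (5), we get
$$\mathbb E[r_e]\le\sum_\xi\Pr[\mu(\xi)\in\mathrm{Near}(e)]\,\frac{\Gamma_{j+1}M_h}{y(\omega_{\mu(\xi)})}\le L\,\Gamma_{j+1}M_h\,\mathbb E|\mathrm{Near}(e)|\le L\,e^{\varepsilon}\,\Gamma_{j+1}M_h.$$
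This proves (ii).

*Part (iii).* Write $c=c_i$. Since $F$ contains only tracked arcs, we may assume that all arcs of $U$ are tracked. Let $Z=\sum_{e\in U}c(e)g_e$.

Every $e\in F$ has $g_e\ge1$, so $c(F\cap U)\le Z$. For fixed samples and shifts, the mean of $c(F\cap U)$ over $\theta$ is at most $(1+\varepsilon)Z/(L\,y(\omega))$. Lemma 2(a) gives
$$y(\omega)\,\mathbb E\,\psi(c(F\cap U))\le\frac{1+\varepsilon}{L}\,\mathbb E\,\psi(Z).\tag{7}$$

Let $a_0$ and $a_1$ be the sums of $\lambda L\,c(e)\,y(\omega,e)$ over the long and the short arcs of $U$, respectively. By (1), $a_0+a_1\le\lambda LM_j=\varepsilon$. We have $Z=a_0/\lambda+\sum_\xi Z_\xi$, where $Z_\xi$ is the cost of the short arcs $e\in U\cap F^\xi$ with $\mathrm{win}(e)=\mu(\xi)$.

Let $U_\mu$ be the set of short arcs $e\in U$ with $\mu\in\mathrm{Near}(e)$, and define $U^I_\mu$ in the same way from $\mathrm{Near}^I$. Put
$$Y_\xi=\frac{\Gamma_{j+1}\lambda}{y(\omega_{\mu(\xi)})}\sum_{e\in U_{\mu(\xi)}}c(e)\,y(\omega,e).$$
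Let $|I|\le\Lambda$. By (6), $Z_\xi\le c(F^\xi\cap U^I_{\mu(\xi)})$. Conditioned on the sets $U^I_\mu$, the samples indexed by $I$ are independent and keep their distributions. Applying the induction hypothesis to each of them, and using $y(\omega_\mu,e)\le y(\omega,e)$, we obtain
$$\mathbb E\prod_{\xi\in I}\psi(Z_\xi)\le\mathbb E\prod_{\xi\in I}Y_\xi.$$
Each child $\mu$ has at most $L\,y(\omega_\mu)$ samples, so
$$\sum_\xi Y_\xi\le\Gamma_{j+1}\lambda L\sum_{e\in U\text{ short}}c(e)\,y(\omega,e)\,|\mathrm{Near}(e)|.$$
Let $\Gamma=e^\varepsilon\Gamma_{j+1}\in[1,2]$. Minkowski's inequality and (5) give $\mathbb E(\sum_\xi Y_\xi)^k\le k!\,(\Gamma a_1)^k$. By Lemma 2(b),
$$1+\mathbb E\,\psi\Big(\sum_\xi Z_\xi\Big)\le1+\sum_{k=1}^\Lambda\frac1{k!}\,\mathbb E\Big(\sum_\xi Y_\xi\Big)^k\le\frac1{1-\Gamma a_1}.$$
Also $1+\psi(a_0/\lambda)\le e^{a_0}\le1/(1-\Gamma a_0)$. One more application of Lemma 2(b) yields
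$$\mathbb E\,\psi(Z)\le\frac1{1-\Gamma(a_0+a_1)}-1\le\frac{\Gamma(a_0+a_1)}{1-2\varepsilon}.$$
Substituting in (7) proves (iii), because $(1+\varepsilon)e^\varepsilon/(1-2\varepsilon)\le e^{5\varepsilon}$. ∎

## 5 Finding a Conditioning Tree

We now find a pair with the contender property by local search. For a node $\nu$ of depth $j$ and a slot $z\in S_\nu$, define recursively
$$\Psi_\nu(z)=\mathrm{dist}(z,\mathrm{lead}(z))+\sum_{\mu\ni z}p_\mu\big(\Delta(z,\mu)+R(z,\mu)\big)+\frac{\beta_j}{16Q_\nu}\sum_\mu q_\mu.\tag{8}$$
The sums range over children of $\nu$, and for $z=\pi_\mu(k)$ we set
$$R(z,\mu)=\frac{\Psi_\mu(k,\text{tail})+\Psi_\mu(k,\text{head})}{K}.$$
We call the last term of (8) the *price*. Let $\Psi_\nu=\sum_{z\in S_\nu}\Psi_\nu(z)$. The *potential* $\Psi(\mathcal T,y)$ is the value of $\Psi_\nu$ at the root.

The potential is affine in $y$. In (8), the first term and the terms $p_\mu\Delta(z,\mu)$ together form a convex combination of distances, in which the leader has weight at least $1/2$. In particular, every $\Psi_\nu(z)$ is nonnegative.

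We allow four *moves* at each node $\nu$ of depth less than $h$.

- **Reset.** Delete all proper descendants of $\nu$, and set all leaders at $\nu$ to $\bot$.
- **Open$(z)$.** Add a child of size $1$ whose landmark is the vertex of $z$ and whose list consists of $z$. Make it the leader of $z$.
- **Swap$(\mu,z,z')$**, where $z\in\mu$ and $z'\notin\mu$. Replace $z$ by $z'$ in the list of $\mu$. All other data stay the same, although the slots derived from this list entry now hold the arc of $z'$.
- **Promote$(\mu)$**, where $q_\mu<Q_\nu$. Add a child of size $2q_\mu$ with the same landmark as $\mu$. It lists the slots listed by $\mu$ and the first $q_\mu$ other slots. Make it the leader of every $z\in\mu$.

A new node has no children, and all its leaders are $\bot$. A move is allowed only if the weights of the children of $\nu$ still sum to at most $1/2$.

There are polynomially many moves. If $\mathcal T'$ arises from $\mathcal T$ by one move, then $\Psi(\mathcal T',y)$ is a well-defined affine function of $y\in P(\mathcal T)$. Indeed, a distance at an old node $\nu$ involves only $B_\nu$ and two more vertices, and the values $\Psi_\mu(\cdot)$ at a new node $\mu$ are constants. The *gain* of the move at $y$ is $\Psi(\mathcal T,y)-\Psi(\mathcal T',y)$. Let
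$$\gamma=\frac{\beta_h}{20m\,(2K^2)^h}=N^{-O(1)}.$$

**Lemma 8.** *If $y\in P(\mathcal T)$ and every move has gain less than $\gamma$ at $y$, then $(\mathcal T,y)$ has the contender property.*

**Proof.** Fix a light node $\nu$ of depth $j<h$, and write $\beta=\beta_j$, $M=M_j$ and $Q=Q_\nu$. Note that $M/K=\beta/1000$.

The value $\Psi_\mu$ enters the value of the parent of $\mu$ with coefficient $p_\mu/K=Q_\mu/(2K^2Q_{\mathrm{parent}})$. These coefficients telescope along a path from the root. A move at $\nu$ therefore changes the potential by $Q/(2m(2K^2)^j)$ times the change in $\Psi_\nu$. By the hypothesis,
$$\text{no move at }\nu\text{ decreases }\Psi_\nu\text{ by }\frac{\beta}{10KQ}\text{ or more.}\tag{9}$$

We next bound the influence of the lower levels. At $\nu$ and its descendants, every distance is at most $y(\omega_\nu)+\beta\Lambda\le2M$. At a proper descendant, the price is at most $\beta_{j+1}K/32\le M$. Induction from the leaves shows that every slot of a proper descendant has value at most $2M+M+\frac12\cdot\frac{8M}K\le4M$. Hence, both before and after any move at $\nu$, the children $\mu$ of $\nu$ satisfy
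$$0\le R(z,\mu)\le8M/K=0.008\,\beta.\tag{10}$$

*There is room for a new child.* Suppose the weights of the children of $\nu$ sum to more than $1/4$. Then the prices alone give $\Psi_\nu>Q\beta K/64$. After Reset, $\Psi_\nu\le Q\beta\Lambda$, which contradicts (9). A new child has weight at most $1/K$, so the weight restriction excludes no Open or Promote move at $\nu$.

*Leaders are near.* Suppose $\mathrm{dist}(z,\mathrm{lead}(z))\ge\beta(\log Q+1)$. The child created by Open$(z)$ is at distance exactly $\beta\log Q$ from $z$, so changing the leader saves at least $\beta/2$. The new list entry adds at most $0.008\beta$, and the prices rise by $\beta/16$ in total. This contradicts (9) and proves the first condition of Definition 5.

*Contenders are listed.* Suppose $z'\notin\mu$ and $\Delta(z',\mu)\le\beta/8$. There are two cases.

First, assume that some $z\in\mu$ has $\Delta(z,\mu)\ge\beta/4$. The move Swap$(\mu,z,z')$ replaces the term $p_\mu(\Delta(z,\mu)+R(z,\mu))$ of $\Psi_\nu$ by the corresponding term for $z'$, and changes no other term. By (10), it saves at least
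$$p_\mu\,(1/8-0.008)\,\beta\ge\frac{\beta}{10KQ},$$
which contradicts (9).

Otherwise, every $z\in\mu$ has $\Delta(z,\mu)<\beta/4$. Since $z'\notin\mu$, we have $q_\mu<Q$ and can apply Promote$(\mu)$. By (2), the new child is closer than $\mu$ to every slot by exactly $\beta$. The distance from each $z\in\mu$ to its leader thus drops by at least $3\beta/4$, which saves at least $3q_\mu\beta/8$ in total. Each of the $2q_\mu$ new list entries adds at most $(2M+0.008\beta)/K\le0.003\beta$, and the prices rise by $q_\mu\beta/8$ in total. The net saving exceeds $q_\mu\beta/5$, again contradicting (9). ∎

Algorithm 2 does not commit to one fractional solution when it changes the tree. It chooses a random move that is good in expectation for all of them.

**Algorithm 2** $(G,c_1,\dots,c_d,\mathcal C)$

1. Let $\mathcal T$ consist of the root alone, with all leaders equal to $\bot$.
2. By linear programming, find $y\in P(\mathcal T)$ that minimizes the largest gain of a move.
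3. If this largest gain is less than $\gamma$, return $(\mathcal T,y)$.
4. Otherwise, obtain from the dual program a distribution on moves whose expected gain is at least $\gamma$ at every point of $P(\mathcal T)$.
5. Apply a move drawn from this distribution, and go to line 2.

**Lemma 9.** *Algorithm 2 returns a pair with the contender property in expected polynomial time.*

**Proof.** The gains are affine functions on the nonempty polytope $P(\mathcal T)$. The distribution in line 4 therefore exists by the minimax theorem, and it is given by the optimal dual multipliers of the constraints that bound the gains. Each iteration takes expected polynomial time. The output has the contender property by Lemma 8.

Let $\mathcal T_k$ be the tree after $k$ moves. The fixed distribution $y^*$ gives a point of every $P(\mathcal T_k)$. Whenever another move is made,
$$\mathbb E\big[\Psi(\mathcal T_{k+1},y^*)\mid\mathcal T_0,\dots,\mathcal T_k\big]\le\Psi(\mathcal T_k,y^*)-\gamma.$$
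The potential is nonnegative, and initially it is at most $2m\beta_0\Lambda\le2m$. Summing over $k$ shows that the expected number of moves is at most $2m/\gamma=N^{O(1)}$. ∎

Combining Lemma 9 with Lemma 7 at the root gives our general rounding theorem. We write $y(e)$ for the probability under $y$ that $e$ is cut.

**Theorem 10.** *Suppose that some distribution on affordable labelings satisfies $\mathcal C$. In expected polynomial time, one can compute marginals $y$ that satisfy $\mathcal C$ and $\sum_ec_i(e)y(e)\le1$ for all $i$, together with a polynomial-time sampler of pairs $(X,F)$ such that:*

*(i) $|\Pr[X_w=1]-y(X_w=1)|\le A^{-2}$ for every vertex $w$;*

*(ii) $\Pr[\mathrm{cut}(X)\not\subseteq F]\le2N^{-2}$;*

*(iii) $\mathbb E\,\psi(c_i(F\cap U))\le2\lambda\sum_{e\in U}c_i(e)\,y(e)$ for every $i\in[d]$ and $U\subseteq E$.*

**Proof.** The root has $y(\omega)=1$ and $V_\nu=V$, and every arc is tracked there. Apply Lemma 7, using $\beta_0\Lambda\le A^{-2}$, $\Gamma_0\le2$ and $mM_h\le N^{-2}$. ∎

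## 6 Minimum Multidimensional Cut

For the budgeted version of MMC, let $\mathcal C$ consist of the constraints $y(X_s=0)=y(X_t=1)=1$. We run Algorithm 2, draw one sample $(X,F)$, and return $\mathrm{cut}(X)$.

**Lemma 11.** *If some $s$–$t$ cut has all costs at most $1$, then with probability $1-o(1)$ this procedure returns an $s$–$t$ cut with all costs at most $2\Lambda/\lambda=A^{10}$.*

**Proof.** Let $S^*$ be the promised cut. Give label $0$ to the vertices reachable from $s$ in $G-S^*$, and label $1$ to the others. This labeling is affordable and satisfies $\mathcal C$, so Theorem 10 applies.

By (i) and (ii), with probability $1-o(1)$ we have $X_s=0$, $X_t=1$ and $\mathrm{cut}(X)\subseteq F$. By (iii), $\mathbb E\,\psi(c_i(F))\le2\lambda\le1$. Lemma 2(c) gives $\Pr[c_i(F)\ge2\Lambda/\lambda]\le N^{-2}$, and a union bound over $i$ completes the proof. ∎

We stop Algorithm 2 if its linear program is infeasible or if it exceeds four times the polynomial bound on its expected running time. The procedure then runs in polynomial time on every input and succeeds with probability at least $1/2$ under the promise. Lemma 4 gives our main result.

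**Theorem 12.** *For nonnegative costs and every $p\in[1,\infty]$, MMC on directed graphs has a randomized polynomial-time $O(\log^{10}N)$-approximation algorithm. The same holds for every monotone symmetric norm that can be evaluated in polynomial time.*

## 7 Minimum Multidimensional Multicut

Consider the budgeted version of MMM on an undirected graph $G=(V,E)$. We use Theorem 10 to estimate, for each vertex $a$, which vertices should share a component with $a$.

Let $G'$ be the directed graph that has one copy of $G$ for each $a\in V$, with every edge replaced by two opposite arcs. Denote the copy of $w$ in copy $a$ by $(a,w)$. For each $i$ and $a$, the cost function $c_{i,a}$ gives cost $c_i(e)$ to both arcs of $e$ in copy $a$, and cost $0$ to the arcs of the other copies. In Algorithm 3 and Lemma 13, the parameters $N$, $\Lambda$, $A$ and $\lambda$ refer to this instance, whose size is polynomial in the original size.

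Write $D(a,w)=y(X_{(a,w)}=1)$. The system $\mathcal C$ has an auxiliary variable $x_e$ for each $e\in E$ and the following constraints:

- $D(a,a)=0$ and $D(a,s_k)+D(a,t_k)\ge1$ for all $a$ and $k$;
- $y(e')\le x_e$ for every arc $e'$ of $G'$ that comes from the edge $e$;
- $\sum_ec_i(e)x_e\le1$ for all $i$.

Let $S^*$ be the promised multicut. Give $(a,w)$ the label $0$ exactly when $a$ and $w$ are connected in $G-S^*$. This labeling cuts only arcs that come from $S^*$, and at most one per edge and copy. It is therefore affordable, and it satisfies $\mathcal C$ when $x$ is the indicator vector of $S^*$.

**Algorithm 3**

1. Apply Theorem 10 to $G'$ and $\mathcal C$.
2. For each $a\in V$, draw $A^3$ independent samples. Let $\hat D(a,w)$ be the fraction of them in which $(a,w)$ has label $1$.
3. For each $a\in V$, draw an independent exponential variable $\tau_a$ of mean $4/A$.
4. Let the *center* of $w$ be the vertex $a$ that maximizes $\tau_a-\hat D(a,w)$, with ties broken by a fixed order.
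5. Return the set $S$ of edges whose endpoints have different centers.

**Lemma 13.** *If some multicut has all costs at most $1$, then with probability $1-o(1)$ Algorithm 3 returns a multicut with all costs at most $A^{10}$.*

**Proof.** Let $\mathrm{Near}(w)$ be the set of $a$ for which $\tau_a-D(a,w)$ is within $4/A$ of its maximum over $a$. With probability $1-o(1)$, all of the following hold.

- Every $|\hat D(a,w)-D(a,w)|$ is at most $2/A$, by Theorem 10(i) and Hoeffding's inequality.
- Every $\tau_a$ is at most $1/4$.
- Every sample satisfies $\mathrm{cut}(X)\subseteq F$, by Theorem 10(ii).
- Every $\mathrm{Near}(w)$ has at most $2\Lambda$ elements, by Lemma 1.

Assume these events. The center $a$ of $w$ lies in $\mathrm{Near}(w)$. Comparing it with the candidate $w$ itself gives $D(a,w)\le1/4+4/A<1/2$. So $s_k$ and $t_k$ never have the same center, and $S$ is a multicut.

Let $e=\{u,v\}\in S$, and let $a$ and $a'$ be the centers of $u$ and $v$. One of $\hat D(a,\cdot)$ and $\hat D(a',\cdot)$ must differ at $u$ and $v$, since otherwise $a$ and $a'$ would compare in the same way at both vertices. Hence a sample drawn for $a$ or $a'$ cuts an arc of $e$ in the corresponding copy.

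Let $U_a$ be the set of arcs in copy $a$ whose edge has an endpoint $w$ with $a\in\mathrm{Near}(w)$. We have shown that $c_i(S)\le Z_i$, where $Z_i$ is the sum of $c_{i,a}(F\cap U_a)$ over all $a$ and all samples $(X,F)$ drawn for $a$.

To bound $Z_i$, condition only on shifts for which all sets $\mathrm{Near}(w)$ have at most $2\Lambda$ elements. The sets $U_a$ are then fixed, each edge contributes to at most $4\Lambda$ of them, and the summands of $Z_i$ are independent. By Theorem 10(iii), the expectations of $\psi$ over these summands add up to at most
$$A^3\cdot2\lambda\cdot4\Lambda\cdot2\sum_ec_i(e)x_e\le\lambda A^4.$$
Lemma 2(b) gives $\mathbb E\,\psi(Z_i)\le e^{\lambda A^4}-1\le1$. By Lemma 2(c), $\Pr[Z_i\ge A^{10}]\le N^{-2}$. A union bound over $i$ completes the proof. ∎

Truncating the running time as in Section 6 and applying Lemma 4, we obtain the following result.

**Theorem 14.** *For nonnegative costs and every $p\in[1,\infty]$, MMM on undirected graphs has a randomized polynomial-time $O(\log^{10}N)$-approximation algorithm. The same holds for every monotone symmetric norm that can be evaluated in polynomial time.*
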